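# ePeriodicity Revisited: A Short Proof That the True Period Maximizes the Periodicity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Wang and Han detect the period of a partially observed binary event by maximizing a periodicity measure. Their main theorem concerns a periodically mixing event whose observations are kept with i.i.d. probabilities of positive mean, independently of the event. It says that, almost surely, no candidate period has a larger limiting score than the true one.

We give a short proof of this theorem at full strength, using the convergence statement of Birkhoff's theorem, a second-moment bound and a comparison of signs. The sampling pattern enters only through nonnegative weights. The same proof therefore covers every stationary or periodically stationary sampling pattern that is independent of the event, provided that positive and negative observations both have positive density.

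**Index Terms**—Periodicity, Incomplete Observations, Ergodic Theorem, Short Proof

## 1 INTRODUCTION

Many recorded events, such as a commute or the use of a room, follow a cycle only approximately, and the devices that record them miss most timestamps. The ePeriodicity method of Li, Wang and Han [1] recovers the cycle by folding the timeline modulo a candidate period $T$. It scores $T$ by how well a set of phases can separate the positive observations from the negative ones. Their main result [1, Theorem 2] states that, for a periodically mixing event under independent random sampling, the limiting score is largest at the true period $T_0$.

The proof in [1] has three stages. It derives a double-sum formula for the folded frequencies of complete data, bounds that formula by a chain of inequalities and a change of index, and then establishes the formula again for incomplete data. Example 1 shows why the formula can be avoided.

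**EXAMPLE 1.** *Let the true period be 24 hours and the rival period 16 hours. Both divide 48. Give each hour of a 48-hour cycle a value: its share of the positive observations minus its share of the negative ones. The score of a period is the best total over selections of hours that repeat with that period. In the limit, the value of an hour is its sampling frequency times a number that depends only on the time of day. No selection can beat the hours at which this number is positive, and that selection repeats every 24 hours.*

This paper makes three contributions. (1) We turn Example 1 into a complete proof of [1, Theorem 2], using none of the lemmas of [1]. (2) Under the same assumptions, we deduce the version without negative samples [1, Theorem 3] in a few lines. (3) We show that the main theorem remains true for dependent sampling, a case set aside in [1]. Here the sampling must be independent of the event and stationary or periodically stationary, and both kinds of observation must have positive density.

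Section 2 fixes the model and Section 3 contains the proofs. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 PROBLEM FORMULATION

We use the model of [1]. Timestamps are nonnegative integers, periods are positive integers, and $[0:T-1]$ denotes $\{0,\dots,T-1\}$.

### 2.1 The Event and Its Observations

A stationary sequence $Y$ is *mixing* if
$$\mathbf P(Y\in A_1,\ \theta^hY\in A_2)\to\mathbf P(Y\in A_1)\,\mathbf P(Y\in A_2)\qquad(h\to\infty)$$
for all measurable $A_1,A_2$, where $\theta$ is the shift.

**DEFINITION 1 (Periodically Mixing Event).** *A binary process $\{X(t)\}$ is periodically mixing with period $T_0$ if $\{X(k+jT_0)\}_{j\ge0}$ is stationary and mixing for each $k\in[0:T_0-1]$. Put $p_t=\mathbb E X(t)$ and $q_t=1-p_t$. The periodic distribution vector $(p_0,\dots,p_{T_0-1})$ is required to be neither all zeros nor all ones.*

Thus $p_t$ depends only on $t \bmod T_0$. No joint stationarity of different phases is assumed. Taking $A_1=A_2=\{y:y(0)=1\}$ shows that the covariances within each phase tend to zero. Stationarity and this decay both pass to arithmetic subsequences, so we have:

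> **(M)** If $T_0$ divides $L$, then for each $r$ the sequence $V_j=X(r+jL)$ is stationary with mean $p_r$, and $\operatorname{Cov}(V_0,V_h)\to0$.

**DEFINITION 2 (Random Observation Model).** *Let $d_0,d_1,\dots$ be i.i.d. in $[0,1]$ with mean $\rho>0$, independent of $X$. Given $X$ and $(d_t)$, each timestamp $t$ is observed with probability $d_t$, independently of the others. The mask $B(t)$ equals $1$ if $t$ is observed and $0$ otherwise.*

Averaging over the $d_t$ shows that $B$ is an i.i.d. Bernoulli$(\rho)$ sequence independent of $X$.

Independence from $X$ is implicit in [1, Definition 9], and the theorem needs it. For instance, let $X$ be fair coin tosses, so that $T_0=1$, and take $d_t=X(t)$ for even $t$ and $d_t=1-X(t)$ for odd $t$. These $d_t$ are i.i.d., but period 2 separates the positive and negative observations perfectly.

### 2.2 The Periodicity Measure

For a record of length $n$, the positive and negative observations are
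$$S^+=\{t<n: B(t)=1,\ X(t)=1\},\qquad S^-=\{t<n: B(t)=1,\ X(t)=0\}.$$

**DEFINITION 3 (Periodicity Measure).** *For $I\subseteq[0:T-1]$, let $\mu_n^\pm(I,T)$ be the fraction of $t\in S^\pm$ with $t\bmod T\in I$. Set*
$$\Delta_n(I,T)=\mu_n^+(I,T)-\mu_n^-(I,T),\qquad \gamma_n(T)=\max_{I\subseteq[0:T-1]}\Delta_n(I,T).$$

These quantities are defined once $S^+$ and $S^-$ are nonempty. The proof will show that this holds almost surely for all large $n$.

## 3 THE PROPOSED PROOF

### 3.1 Averaging under a Mask

We quote only the following form of the ergodic theorem. It does not assume ergodicity and says nothing about the value of the limit.

**THEOREM 1 (Birkhoff; see [3, Section 6.2]).** *If $\{Z_j\}$ is a bounded stationary real sequence, then $\frac1m\sum_{j<m}Z_j$ converges almost surely.*

**LEMMA 1.** *Let $\{U_j\}$ and $\{V_j\}$ be stationary binary sequences, independent of each other, with $\mathbb EV_0=p$ and $\operatorname{Cov}(V_0,V_h)\to0$. Then*
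$$\frac1m\sum_{j<m}U_j(V_j-p)\to0\quad\text{almost surely.}$$

*Proof:* The sequence $Z_j=U_j(V_j-p)$ is bounded and stationary, so its averages have an almost sure limit $\zeta$. By independence,
$$|\mathbb E Z_iZ_j|=\mathbb E[U_iU_j]\,|\operatorname{Cov}(V_i,V_j)|\le|\operatorname{Cov}(V_i,V_j)|.$$
Bounded convergence now gives
$$\mathbb E\zeta^2=\lim_{m\to\infty}\frac1{m^2}\sum_{i,j<m}\mathbb EZ_iZ_j\le\lim_{m\to\infty}\frac2m\sum_{h<m}|\operatorname{Cov}(V_0,V_h)|=0.\qquad\square$$

The case $U_j\equiv1$ confirms that $p_k$ is the long-run frequency of the event at phase $k$, which is how [1] defines it.

### 3.2 The Main Theorem

**THEOREM 2 ([1, Theorem 2]).** *Let $X$ be periodically mixing with period $T_0$ and observed as in Definition 2. With probability 1, for every $T\ge1$ the limits below exist and*
$$\lim_{n\to\infty}\gamma_n(T)\le\lim_{n\to\infty}\gamma_n(T_0).\tag{1}$$

*Proof:* There are countably many $T$, so we may fix one. Let $L$ be a common multiple of $T$ and $T_0$. Below, $r$ ranges over $[0:L-1]$, and $N_r^\pm$ counts the $t\in S^\pm$ with $t\equiv r\pmod L$. All limits are almost sure.

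Each residue class contains $n/L+O(1)$ timestamps below $n$. The strong law for $B$ gives
$$(N_r^++N_r^-)/n\to w_r,\tag{2}$$
where $w_r=\rho/L$. By (M), Lemma 1 applies to $U_j=B(r+jL)$ and $V_j=X(r+jL)$. It says that $N_r^+-p_r(N_r^++N_r^-)=o(n)$, and hence
$$N_r^+/n\to w_rp_r,\qquad N_r^-/n\to w_rq_r.\tag{3}$$
Summing over $r$, we find that $|S^+|/n$ and $|S^-|/n$ tend to $a=\sum_r w_rp_r$ and $b=\sum_r w_rq_r$. Both are positive, because the $p_r$ are neither all 0 nor all 1.

Put $c_r=p_r/a-q_r/b$. For $K\in\{T,T_0\}$ and $I\subseteq[0:K-1]$, since $K$ divides $L$,
$$\Delta_n(I,K)=\sum_{r:\ r\bmod K\in I}\left(\frac{N_r^+}{|S^+|}-\frac{N_r^-}{|S^-|}\right)\ \longrightarrow\sum_{r:\ r\bmod K\in I}w_rc_r.\tag{4}$$
There are finitely many $I$, so $\gamma_n(K)$ converges to the largest of these sums.

Since $w_r\ge0$, none of the sums exceeds $\sum_{r:\,c_r>0}w_rc_r$. Since $c_r$ depends only on $r\bmod T_0$, this bound is attained at $K=T_0$ by $I=\{k<T_0:c_k>0\}$. This proves (1). $\square$

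Complete observations [1, Lemma 5] are the case $\rho=1$ and need no separate argument.

The inequality can be an equality even when $T<T_0$. For the vector $(0.9,0.1,0.8,0.2)$, the number $c_r$ is positive exactly when $r$ is even, so $T=2$ ties with $T_0=4$.

**EXAMPLE 2 (Running Example).** *Take $T_0=2$, $(p_0,p_1)=(0.8,0.4)$, $T=3$ and $L=6$. For any $\rho>0$, the term $w_rc_r$ is $5/36$ for even $r$ and $-5/36$ for odd $r$. Period 2 can select all three positive terms, so $\gamma_n(2)\to5/12$. Each class modulo 3 contains one term of each sign, so $\gamma_n(3)\to0$.*

### 3.3 Sequences without Negative Samples

When only positive observations are recorded, [1] uses the measure
$$\gamma_n^+(T)=\max_{I\subseteq[0:T-1]}\left(\mu_n^+(I,T)-\frac{|I|}{T}\right).$$

**THEOREM 3 ([1, Theorem 3]).** *Under the assumptions of Theorem 2, its conclusion also holds for $\gamma_n^+$.*

*Proof:* Keep the notation above. Exactly $|I|L/K$ values of $r$ satisfy $r\bmod K\in I$. By (3) and $w_r=\rho/L$,
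$$\mu_n^+(I,K)-\frac{|I|}K\ \longrightarrow\ \frac1L\sum_{r:\ r\bmod K\in I}\left(\frac{\rho p_r}{a}-1\right).$$
The summand depends only on $r\bmod T_0$. As before, $K=T_0$ can select exactly the positive terms, and no selection does better. $\square$

### 3.4 Dependent Observations

Li, Wang and Han point out that their proof relies on the independence of the $d_t$. In our proof of Theorem 2, the value of $w_r$ served only to show that $a,b>0$. This allows a much larger class of masks.

**THEOREM 4.** *Let $X$ be periodically mixing with period $T_0$. Let $B$ be a binary mask independent of $X$ such that, for some $P\ge1$, the processes $\{B(t+P)\}$ and $\{B(t)\}$ have the same law. Then $|S^+|/n$ and $|S^-|/n$ converge almost surely. Almost surely on the event that both limits are positive, the limits in (1) exist and satisfy (1) for every $T\ge1$.*

*Proof:* Repeat the proof of Theorem 2 with $L$ also divisible by $P$. Each sequence $\{B(r+jL)\}_j$ is then stationary. Theorem 1 gives (2) with some random $w_r\ge0$, and Lemma 1 gives (3), so $a$ and $b$ exist. The rest of the argument applies to each realization with $a,b>0$. $\square$

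This covers stationary bursts of outages as well as fixed periodic sampling schedules.

**EXAMPLE 3 (Running Example, cont.).** *Suppose the sensor misses precisely the timestamps $t\equiv1\pmod 6$. The six terms $w_rc_r$ become*
$$\left(\tfrac5{36},\ 0,\ \tfrac5{36},\ -\tfrac5{24},\ \tfrac5{36},\ -\tfrac5{24}\right).$$
*The schedule creates a spurious score $\gamma_n(3)\to5/36$, but the true period still wins with $\gamma_n(2)\to5/12$.*

Theorem 4 does not extend to $\gamma_n^+$. If $X$ consists of fair coin tosses and only even timestamps are observed, then $T_0=1$ and $\gamma_n^+(1)=0$, whereas $\gamma_n^+(2)\to1/2$.

## 4 RELATED WORK

The measure was introduced by Li, Wang and Han [2] for independent Bernoulli sequences and extended in [1] to periodically mixing processes. We know of no other proof of their theorem. We keep two ingredients from [1]: splitting time modulo a common multiple of $T$ and $T_0$ (their Lemma 4), and selecting the phases where $c_r>0$ (their Lemma 5). The simplification comes from centering $X$ before averaging it against the mask, and from comparing both periods on the same $L$ terms. This removes the double-sum formula, its reindexing, and the second limit computation (their Lemma 6). The proof of that last lemma is deferred to an appendix absent from the version we consulted, so our comparison rests on the main text.

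To justify averaging over incomplete samples, [1] also quotes the Blum–Hanson characterization of mixing by subsequences [4]. That theorem concerns convergence in mean, and its almost sure analogue for arbitrary subsequences is false [5]. Almost sure results are available for suitable random subsequences, for example those of Reich [6]. Our proof needs none of these results, although the second-moment bound in Lemma 1 is the classical estimate underlying [4].

The other ideas are also classical. Representing missing data by multiplication with a zero-one sequence is Parzen's amplitude modulation [7], whose asymptotic theory was developed by Dunsmuir and Robinson [8]. The measure $\gamma_n(T)$ is a total variation distance, and its attainment on the set where one density exceeds the other is familiar from Scheffé [9]. The factoring out of $w_r$ reflects the known principle that selecting samples by a covariate leaves the conditional law of the label unchanged [10]. Here the covariate is the phase.

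More recently, Schmidtke and Vetter [11] computed limits in probability of folded means for fully observed independent binary series. They use these to test for periodicity with a different statistic.

## 5 CONCLUSION

We have proved the main theorem of [1] from one averaging lemma and one observation: the limiting value of a phase is a nonnegative sampling weight times a $T_0$-periodic number. For the measure $\gamma_n$, the argument also handles stationary and periodically stationary masks independent of the event, as long as both kinds of observation have positive density. Like those of [1], these results are asymptotic and allow ties between periods. Guarantees for finite records would require quantitative assumptions on the dependence.
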